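# Counting and Sampling for Sums of Two Gross Substitutes Utilities under a Fixed Number of Budget Constraints

Claude

*Autonomous unpublished manuscript*

We study the common independent sets of two matroids on $n$ items that satisfy $k$ budget constraints with nonnegative costs. The utility $f$ is the sum of two M$^\natural$-concave functions, one on each matroid. We prove that the random walk which adds or deletes one item at a time samples from the distribution proportional to $e^{f}$ in $(n\rho)^{O(k)}$ steps, where $\rho$ is the largest weight $e^f$ of a set with at most one item. For fixed $k$, this gives a fully polynomial randomized approximation scheme for the number of feasible sets, with all budgets respected exactly. We also show that Lagrangian relaxation determines the total weight of the feasible sets within a factor $(n\rho)^{O(k)}$. Finally, for fixed $k$ and $\varepsilon$, and utilities of arbitrary magnitude with positive optimal value, we approximately count in randomized polynomial time the feasible sets whose utility reaches a given nonnegative threshold. The threshold is relaxed by $\varepsilon$ times the optimal value.

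*Key words:* discrete concave function; gross substitutes utility; budget constraints; matroid intersection; approximate counting; Markov chain

## 1. Introduction.

This paper concerns the solution space of the problem

$$\text{Maximize } f(X)=f_1(X)+f_2(X)\quad\text{subject to } X\in\mathcal F_1\cap\mathcal F_2,\ \ c_i(X)\le B_i\ \ (i=1,\dots,k). \tag{1}$$

Here $N$ is a set of $n$ items, $\mathcal F_1,\mathcal F_2\subseteq 2^N$ are the independent set families of two matroids, $c_i\in\mathbb R_+^N$, and $B_i\in\mathbb R_+$. Each $f_j:\mathcal F_j\to\mathbb R$ is M$^\natural$-concave with $f_j(\emptyset)=0$, and is given by an oracle for membership and values. We write $\mathcal F=\mathcal F_1\cap\mathcal F_2$, denote the feasible region by $\Omega$, and denote the optimal value by OPT. Items $v$ with $\{v\}\notin\Omega$ are discarded in advance.

**Gross substitutes utilities and budgets.** On the domain $2^N$, M$^\natural$-concavity is equivalent to the gross substitutes condition [9]. Thus (1) covers the choice of a bundle by a budget-constrained consumer. It also covers auctions with any number of gross substitutes bidders and $k$ resource constraints (see [19, Example 2.5]).

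Shioura [19] gave polynomial-time approximation schemes for (1) in two cases: one function with a fixed number of budgets, and two functions with one budget. These build on the linear cases treated by Grandoni and Zenklusen [10] and by Berger et al. [2]; see [5, 7] for further results on linear objectives. The central fact in [19] is that a solution of a relaxation can be repaired at the cost of a few items.

Such a repair produces one good solution. We ask how much of the concavity of the unbudgeted problem survives in the whole of $\Omega$. Can budgets create deep local optima? Can the logit choice distribution, proportional to $e^{f(X)}$, be sampled? Can the nearly optimal solutions be counted?

**Counting and sampling.** Morris and Sinclair [15] proved that the walk on the solutions of a fixed number of knapsack constraints mixes in polynomial time. Dyer [8] obtained a fully polynomial randomized approximation scheme (FPRAS) for these solutions by dynamic programming.

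Without budgets, an FPRAS was found for matchings by Jerrum and Sinclair [11], and for a single matroid by Anari et al. [1]. Common bases and common independent sets of two matroids were treated recently in [18]; see also Chen and Liu [6]. To our knowledge, no such result is known for two general matroids together with budget constraints, even when $f=0$.

**Our main result.** Put

$$\gamma=\max\Big\{0,\max_{v\in N}f(\{v\})\Big\},\qquad \rho=e^\gamma,\qquad w(X)=e^{f(X)},\qquad Z=\sum_{X\in\Omega}w(X),$$

and let $\pi=w/Z$ on $\Omega$. We write $X+v=X\cup\{v\}$ and $X-v=X\setminus\{v\}$, whether or not $v\in X$.

One step of the *Glauber dynamics* from $X$ picks $v\in N$ uniformly. If $X+v\in\Omega$, it moves to $X+v$ or $X-v$ with probabilities proportional to their weights; otherwise it stays at $X$. For $h:\Omega\to\mathbb R$, define

$$\mathcal E(h)=\sum_{X\in\Omega}\sum_{v\in X}w(X)\big(h(X)-h(X-v)\big)^2 .$$

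We assume $n\ge2$ and $k\ge1$. The unbudgeted case is included by taking a vacuous budget.

**Theorem 1.1** *There is an absolute constant $C$ such that every $h:\Omega\to\mathbb R$ satisfies*

$$\min_{m\in\mathbb R}\sum_{X\in\Omega}w(X)(h(X)-m)^2\le (n\rho)^{Ck}\,\mathcal E(h). \tag{2}$$

*Consequently, the following hold for $0<\delta<1$.*

(i) *The Glauber dynamics started at $\emptyset$ is within total variation distance $\delta$ of $\pi$ after $(n\rho)^{O(k)}\log(2/\delta)$ steps.*

(ii) *With probability at least $3/4$, the value $Z$ can be computed within a factor $1\pm\delta$, in time polynomial in $(n\rho)^k$, $1/\delta$, and the input size.*

For fixed $k$ and $f=0$, part (ii) is an FPRAS for the number of common independent sets that satisfy $k$ budgets with costs written in binary. The exponent in (2) must grow linearly with $k$. The dependence on $\rho$ in (ii) cannot be made polylogarithmic unless RP = NP (see Section 4.5).

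The same proof compares $Z$ with its Lagrangian relaxation

$$Z(\lambda)=\sum_{X\in\mathcal F}\exp\Big(f(X)+\sum_{i=1}^k\lambda_i(B_i-c_i(X))\Big)\qquad(\lambda\in\mathbb R_+^k).$$

**Theorem 1.2** *For an absolute constant $C$, we have $Z\le\inf_{\lambda\ge0}Z(\lambda)\le(n\rho)^{Ck}Z$.*

We fix one constant $C\ge1$ for both theorems. Applying Theorem 1.2 to $\beta f$ and letting $\beta\to\infty$ bounds the Lagrangian gap of (1) by $Ck\gamma$. Thus additive estimates of the kind proved in [19] are limiting cases of an inequality for counts. The same limit in Theorem 1.1 rules out deep local optima.

**Corollary 1.3** *Any $X,X'\in\Omega$ are joined by a sequence of single additions and deletions inside $\Omega$ along which $f\ge\min\{f(X),f(X')\}-(Ck+1)\gamma$.*

**Our second result.** For utilities of arbitrary magnitude, $\rho$ can be very large. We nevertheless obtain a polynomial-time approximation scheme for

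$$\nu(t)=|\{X\in\Omega\mid f(X)\ge t\}| .$$

Some slack in $t$ is needed, since deciding whether $\nu(t)>0$ is NP-hard.

**Theorem 1.4** *Fix $k$ and $\varepsilon>0$. Given an instance of* (1) *with* $\mathrm{OPT}>0$*, a threshold $t\ge0$, and $0<\delta<1$, a randomized algorithm computes $\hat\nu$ such that*

$$(1-\delta)\,\nu(t)\le\hat\nu\le(1+\delta)\,\nu(t-\varepsilon\,\mathrm{OPT})$$

*with probability at least $3/4$. Its running time is polynomial in the input size and $1/\delta$.*

Testing whether $\hat\nu>0$ already approximates the optimal value of (1), and hence of both problems in [19]. The degree of the polynomial in Theorem 1.4 is exponential in $k/\varepsilon$. We have not tried to optimize the degrees in any of our bounds.

**Our approach.** Inequality (2) amounts to the existence of flows of small energy in $\Omega$. For each Lagrangian multiplier we construct a flow in the whole cube, ignoring the budgets. The difficulty is to patch these flows into a single one.

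The difference of the flows for two neighboring multipliers is a cycle, which we fill by a two-dimensional chain. We continue in this way up to dimension $k+1$. Our first tool (Lemma 3.1) says that, for two M$^\natural$-concave functions, cycles of every dimension have cheap fillings. Our second tool (Proposition 4.2) uses these fillings to enforce the budgets, at a polynomial cost per budget.

Several ideas come from earlier work. Lemma 2.3 is a local form of the connection between discrete concavity and Lorentzian polynomials found by Brändén and Huh [4]. Applying this signature property to pairs of sets that disagree in a few items follows the transport lemma of [18], which constructs one-dimensional flows recursively. We replace the recursion by a Bochner-type computation (cf. [3]) that works in all dimensions. Proposition 4.2 is similar in spirit to Kiselman's minimum principle [13]. The removal of a most expensive item in Section 4.3 is a device used by Dyer [8].

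**Organization of this paper.** Section 2 collects preliminaries, and Section 3 proves the filling inequality. Theorems 1.1 and 1.2 and Corollary 1.3 are proved in Section 4, and Theorem 1.4 in Section 5.

## 2. Preliminaries.

**2.1 Definitions and notation.** Since all singletons are feasible, a budget with $B_i=0$ has $c_i=0$. After scaling, we may therefore assume $B_i=1$ and $0\le c_i(v)\le1$. We put

$$\psi_\lambda(X)=\exp\Big(\sum_i\lambda_i(1-c_i(X))\Big).$$

For $\lambda\ge0$, this function is nonincreasing in $X$ and is at least $1$ on $\Omega$. We write $x_+=\max\{x,0\}$. In Sections 2–4, the constants in $O(\cdot)$ are absolute.

In algorithmic statements all data are rational, and the input size includes the largest encoding length of a function value. Exponentials are evaluated to polynomially many bits, and the resulting errors are included in the estimation errors. Instances with fewer than two items are solved by enumeration.

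**2.2 M$^\natural$-concave functions.** A set function $g$, taken to be $-\infty$ outside its domain, is *M$^\natural$-concave* if it has the following property.

**(EXC)** For $X,Y$ in the domain and $u\in X\setminus Y$, either $g(X)+g(Y)\le g(X-u)+g(Y+u)$, or some $v\in Y\setminus X$ satisfies $g(X)+g(Y)\le g(X-u+v)+g(Y+u-v)$.

This property is preserved by adding an affine function, restricting, contracting, complementing the argument, and taking direct sums. It implies submodularity for sets whose union is independent [16, Th. 6.19]. The next two results are used only in Section 5.

**Theorem 2.1** ([16, Th. 8.17]) *If $X$ maximizes the sum $g_1+g_2$ of two M$^\natural$-concave functions, then there is a linear function $p$ such that $X$ maximizes both $g_1-p$ and $g_2+p$.*

Such an $X$ can be found in polynomial time [19, Appendix D].

**Theorem 2.2** ([17]) *Let $g$ be M$^\natural$-concave, let $X,Y$ be in its domain, and let $I\subseteq X\setminus Y$. Then some $J\subseteq Y\setminus X$ with $|J|\le|I|$ satisfies*

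$$g(X)+g(Y)\le g((X\setminus I)\cup J)+g((Y\setminus J)\cup I).$$

Concavity enters Section 3 through the following lemma.

**Lemma 2.3** *Let $F:2^E\to\mathbb R$ be M$^\natural$-concave. Define a symmetric matrix $H$, indexed by $\{0\}\cup E$, by*

$$H_{00}=e^{F(\emptyset)},\quad H_{0a}=e^{F(\{a\})},\quad H_{ab}=e^{F(\{a,b\})}\ \ (a\ne b),\quad H_{aa}=0 .$$

*If $(Hv)_y=0$ for some $y\in E$, then $v^\top Hv\le0$.*

*Proof.* For $a,b\in E$, put $r_{ab}=H_{ab}H_{00}/(H_{0a}H_{0b})$. Submodularity gives $0\le r_{ab}\le1$. Applying (EXC) to $\{a,b\}$ and $\{c\}$ gives $r_{ab}\le\max\{r_{ac},r_{bc}\}$.

Hence "$r_{ab}\le s$" is an equivalence relation for each $s\in[0,1]$, and its indicator matrix is positive semidefinite. Integrating over $s$ shows that $(1-r_{ab})_{a,b\in E}$ is positive semidefinite. With $\xi_a=H_{0a}v_a$, we obtain

$$H_{00}\,v^\top Hv=(Hv)_0^2-\sum_{a,b\in E}(1-r_{ab})\xi_a\xi_b\le(Hv)_0^2 .$$

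Since $(Hv)_y=H_{yy}=0$, changing $v_y$ does not change $v^\top Hv$. Since $H_{0y}>0$, we can choose $v_y$ so that $(Hv)_0=0$. □

**2.3 Reduction to finite functions.** It suffices to prove (2) and Theorem 1.2 when $\mathcal F_1=\mathcal F_2=2^N$. To see this, define

$$f_j^M(X)=\max\{f_j(Y)-M|X\setminus Y|\ \mid\ Y\subseteq X,\ Y\in\mathcal F_j\}\qquad(X\subseteq N).$$

This function is M$^\natural$-concave, by [19, Prop. A.1] applied to $f_j+M|\cdot|$. For large $M$ it agrees with $f_j$ on $\mathcal F_j$, so $\rho$ is unchanged. Outside $\mathcal F_j$ it tends to $-\infty$.

Extend $h$ by zero. Passing to $f_1^M,f_2^M$ can only increase $Z(\lambda)$ and the left-hand side of (2). The new values of $Z$ and $\mathcal E(h)$ converge to the old ones as $M\to\infty$. This proves the reduction.

We may also move a linear function from $f_2$ to $f_1$ so that $f_2(\{v\})=0$ for all $v$. With $w_j=e^{f_j}$, submodularity then gives

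$$w_1(X+v)\le\rho\,w_1(X),\qquad w_2(X+v)\le w_2(X),\qquad w(X+v)\le\rho\,w(X). \tag{3}$$

We use both normalizations in Section 3 and in the proofs of (2) and Theorem 1.2.

**2.4 Chains in the cube.** A *$j$-cell* is a pair $(Y,J)$ of disjoint subsets of $N$ with $|J|=j$. It represents the face of the cube between $Y$ and its *top* $Y\cup J$.

A *$j$-chain* $u$ assigns to each $j$-cell a number $u(Y;J)$, which is alternating in the ordering of $J$. The product of two $j$-chains on a cell does not depend on this ordering, and $\langle\cdot,\cdot\rangle$ denotes the sum of these products over all cells. For $a\notin Y\cup J$, put $D_au(Y;J)=u(Y+a;J)-u(Y;J)$. The coboundary and the boundary are

$$du(Y;a_0,\dots,a_j)=\sum_{i=0}^j(-1)^iD_{a_i}u(Y;a_0,\dots,\widehat{a_i},\dots,a_j),$$

$$\partial\varphi(X;S)=\sum_{a\in X}\varphi(X-a;a,S)-\sum_{a\notin X\cup S}\varphi(X;a,S).$$

They satisfy $\langle du,\varphi\rangle=\langle u,\partial\varphi\rangle$. For a $0$-chain we define $\partial\varphi=\sum_X\varphi(X)$. Then $\partial\partial=0$. A *cycle* is a chain with boundary zero. Since the cube is contractible, every cycle is a boundary.

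## 3. A filling inequality for two M$^\natural$-concave functions.

We weight a cell by evaluating $w_1$ at its top and $w_2$ at its bottom:

$$W(Y,J)=w_1(Y\cup J)\,w_2(Y).$$

On $0$-cells, $W$ equals $w$. We also put $\omega(Y,J)=\sum_{l\notin Y\cup J}w_2(Y+l)$, so that $\omega(Y,J)\le n\,w_2(Y)$ by (3). For a chain $u$, define

$$\|u\|^2=\sum_{(Y,J)}W(Y,J)\,u(Y;J)^2,$$

$$A(u)=\sum_{(Y,J)}\ \sum_{a\notin Y\cup J}w_1((Y\cup J)+a)\,\omega(Y,J)\,\big(D_au(Y;J)\big)^2 .$$

**Lemma 3.1** *Let $j\ge1$, and let $g$ be a $(j-1)$-chain such that $Wg$ is a cycle. Then there is a $j$-chain $u$ with*

$$\partial(Wu)=Wg,\qquad \|u\|^2+A(u)\le n\,A(g).$$

The bound on $A(u)$ is what allows the lemma to be applied again in the next dimension.

*Proof.* Among the solutions of $\partial(Wu)=Wg$, choose $u$ with minimum $\|u\|$. We may add $W^{-1}\partial\xi$ to $u$ for any $(j+1)$-chain $\xi$. Minimality gives $\langle u,\partial\xi\rangle=0$ for all $\xi$, and so $du=0$.

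*Step 1: a local inequality.* Fix a set $S$ of size $j-1$, with an arbitrary ordering. For $X\subseteq N\setminus S$ and $a\notin S$, write $g(X)=g(X;S)$ and

$$E_a(X)=W(X-a,S+a),\qquad u_a(X)=\begin{cases}u(X;a,S)&(a\notin X),\\-u(X-a;a,S)&(a\in X).\end{cases}$$

The equation $\partial(Wu)=Wg$ reads

$$W(X,S)\,g(X)+\sum_{a\notin S}E_a(X)\,u_a(X)=0. \tag{4}$$

Fix $l\notin S$ and $Y\subseteq N\setminus(S+l)$. In the rest of this step, $a$ and $b$ range over $N\setminus(S+l)$. Starting from the pair $(X_1,X_2)=(Y\cup S,\,Y+l)$, consider the following operations:

- operation $a$ adds $a$ to $X_1$ if $a\notin Y$, and deletes $a$ from $X_2$ if $a\in Y$;
- operation $x$ adds $l$ to $X_1$;
- operation $y$ deletes $l$ from $X_2$.

The value $f_1(X_1)+f_2(X_2)$ is an M$^\natural$-concave function of the set of operations performed, by the closure properties in Section 2.2. Its matrix in Lemma 2.3 has the entries

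$$H_{0a}=w_1((Y\cup S)+a)\,w_2(Y+l-a),$$

$$H_{ab}=w_1((Y\cup S)+a+b)\,w_2(Y+l-a-b)\qquad(a\ne b),$$

$$H_{0x}=W(Y+l,S),\qquad H_{ax}=E_a(Y+l),$$

$$H_{0y}=W(Y,S),\qquad H_{ay}=E_a(Y),\qquad H_{xy}=E_l(Y).$$

Take $v_0=g(Y)$, $v_a=u_a(Y)$, $v_x=u_l(Y)$, and $v_y=0$. Equation (4) at $Y$ says that $(Hv)_y=0$, and so $v^\top Hv\le0$. Equation (4) at $Y+l$ gives

$$(Hv)_x=E_l(Y)u_l(Y)-W(Y+l,S)\,D_lg(Y)-\sum_aE_a(Y+l)\,D_lu_a(Y).$$

We substitute this in the expansion of $v^\top Hv$ and drop the nonnegative term $H_{00}g(Y)^2$. With $g$ and $u$ evaluated at $Y$, the result is

$$\begin{aligned}&2E_l(Y)u_l^2+\sum_{a\ne b}H_{ab}u_au_b-2u_l\sum_aE_a(Y+l)\,D_lu_a\\&\qquad\le-2g\sum_aH_{0a}u_a+2W(Y+l,S)\,u_l\,D_lg .\end{aligned} \tag{5}$$

*Step 2: summation.* We sum (5) over all $S$, $l$, and $Y$. When $a$ is added to $Y$, the weights $H_{0a}$, $H_{ab}$, and $E_a(Y+l)$ do not change, whereas $u_a$ and $D_lu_a$ change sign. We group the terms accordingly.

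- For $a\notin Y$, the values of $-g\,u_a$ at $Y$ and $Y+a$ add up to $D_ag(Y;S)\,u(Y;a,S)$.
- For $a\notin Y$, the values of $-u_lD_lu_a$ at $Y$ and $Y+a$ add up to $D_au(Y;l,S)\,D_lu(Y;a,S)$.
- For $a,b\notin Y$, the values of $u_au_b$ at $Y$, $Y+a$, $Y+b$, and $Y+a+b$ add up to $D_au(Y;b,S)\,D_bu(Y;a,S)$.

For a $(j+1)$-cell $(Y,K)$ and distinct $a,b\in K$, put

$$q_{ab}=D_au(Y;b,S)\,D_bu(Y;a,S),\qquad\text{where } S=K-a-b.$$

The first term of (5) counts each $j$-cell $j$ times. The sum of (5) is therefore

$$2j\|u\|^2+\Sigma\le2\sum_{(Y,S)}\ \sum_{a\notin Y\cup S}w_1((Y\cup S)+a)\,\omega(Y,S)\,D_ag(Y;S)\,u(Y;a,S), \tag{6}$$

where

$$\Sigma=\sum_{(Y,K)}w_1(Y\cup K)\Big[\sum_{l\notin Y\cup K}w_2(Y+l)\sum_{a\in K}\sum_{b\in K-a}q_{ab}+2\sum_{l\in K}w_2(Y+l)\sum_{b\in K-l}q_{lb}\Big].$$

On the right of (6), the summand $l=a$ of $\omega(Y,S)$ comes from the last term of (5).

*Step 3: use of $du=0$.* Fix $(Y,K)$ and $a\in K$, and order $J=K-a$ as $(b_1,\dots,b_j)$. Let $S_i$ be this list with $b_i$ omitted. The equation $du(Y;a,J)=0$ says

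$$D_au(Y;J)=\sum_i(-1)^{i-1}D_{b_i}u(Y;a,S_i).$$

Alternation gives $D_au(Y;J)=(-1)^{i-1}D_au(Y;b_i,S_i)$ for each $i$. Multiplying the displayed equation by $D_au(Y;J)$, we get

$$\sum_{b\in K-a}q_{ab}=\big(D_au(Y;K-a)\big)^2 .$$

Since $\omega(Y,K-a)=w_2(Y+a)+\sum_{l\notin Y\cup K}w_2(Y+l)$, it follows that $\Sigma\ge A(u)$.

By the Cauchy–Schwarz inequality and $\omega(Y,S)\le nw_2(Y)$, the right-hand side of (6) is at most

$$2\sqrt{A(g)}\,\sqrt{jn}\,\|u\|\le nA(g)+j\|u\|^2 .$$

Hence $j\|u\|^2+A(u)\le nA(g)$. □

## 4. Rapid mixing under $k$ budgets.

We first pass from the Lagrangian weights $w\psi_\lambda$ to a weight that penalizes budget violations. We then map the cube back to $\Omega$.

**4.1 Two norms on chains.** For $\lambda\ge0$, the weight $w_1\psi_\lambda$ has an M$^\natural$-concave logarithm and satisfies the first inequality in (3). Let $W_\lambda$, $\|\cdot\|_\lambda$, and $A_\lambda$ be the objects of Section 3 with $w_1$ replaced by $w_1\psi_\lambda$. For a chain $\varphi$ and a positive function $V$ on $2^N$, define

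$$|\varphi|_\lambda^2=\|\varphi/W_\lambda\|_\lambda^2+A_\lambda(\varphi/W_\lambda),\qquad [\varphi]_V^2=\sum_{(Y,J)}\frac{\varphi(Y;J)^2}{V(Y\cup J)} .$$

We also use the enlarged weight

$$\hat w(T)=\max\{w(Y)\mid Y\subseteq T,\ |T\setminus Y|\le k+1\}.$$

By (3), it satisfies $\hat w(T)\le\rho\,\hat w(T-a)$.

**Lemma 4.1**

(i) *Every cycle $z$ is the boundary of a chain $\varphi$ with $|\varphi|_\lambda\le\sqrt n\,|z|_\lambda$.*

(ii) *If $\|\lambda-\lambda'\|_1\le1/n$, then $|\varphi|_{\lambda'}\le7n\rho\,|\varphi|_\lambda$.*

(iii) *If $\varphi$ has dimension at most $k+1$, then $[\varphi]^2_{\hat w\psi_\lambda}\le\rho^{k+1}|\varphi|^2_\lambda$.*

(iv) *If $V(T)\le\rho V(T-a)$ for all $T$ and $a$, then $[\partial\varphi]_V\le2n\rho\,[\varphi]_V$ for chains of positive dimension.*

*Proof.* Part (i) follows from Lemma 3.1.

For (ii), the ratio $\theta=\psi_\lambda/\psi_{\lambda'}$ lies in $[1/e,e]$, because $|1-c_i(X)|\le n$. Let $u=\varphi/W_\lambda$ and $u'=\varphi/W_{\lambda'}$, so that $u'(Y;J)=\theta(Y\cup J)u(Y;J)$. Then $\|u'\|_{\lambda'}^2\le e\|u\|_\lambda^2$ and $(D_au')^2\le2e^2((D_au)^2+u^2)$. By (3),

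$$A_{\lambda'}(u')\le2e^3\big(A_\lambda(u)+n^2\rho\|u\|_\lambda^2\big).$$

The claim follows from $e+2e^3<49$.

Part (iii) follows from $W_\lambda(Y,J)\le\rho^{|J|}w(Y)\psi_\lambda(Y\cup J)$ and $w(Y)\le\hat w(Y\cup J)$.

For (iv), each cell is a facet of at most $n$ cells. A cell with top $T$ has at most $2n$ facets, each with top $T$ or $T-a$. The Cauchy–Schwarz inequality gives $[\partial\varphi]_V^2\le2n^2\rho[\varphi]_V^2$. □

**4.2 Patching over Lagrangian multipliers.** Let $R=\lceil n^2\ln(2\rho)\rceil$ and $\Lambda=\{0,1/n,2/n,\dots,R\}^k$. From now on, $V$ denotes the function

$$V(T)=\hat w(T)\min_{\lambda\in\Lambda}\psi_\lambda(T)=\hat w(T)\exp\Big(-R\sum_i(c_i(T)-1)_+\Big).$$

**Proposition 4.2** *Let $p\in\{0,1\}$. Suppose that $p$-chains $\varphi_\lambda$ $(\lambda\in\Lambda)$ have a common boundary $z$ and satisfy $|\varphi_\lambda|_\lambda\le M$. Then there is a $p$-chain $\varphi$ with $\partial\varphi=z$ and $[\varphi]_V\le(n\rho)^{O(k)}M$.*

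*Proof.* Subdivide $[0,R]^k$ into cubes of side $1/n$. We call the faces of this subdivision *grid cells*. Let $\lambda(\tau)$ be the least corner of a grid cell $\tau$. Grid cells carry the usual cubical boundary, with $\partial\tau=0$ for a vertex.

A linear map $\Phi$ from grid chains to chains of the cube, raising dimension by $p$, is called *consistent* if

$$\partial\Phi(\tau)=z\quad(\dim\tau=0),\qquad\partial\Phi(\tau)=\Phi(\partial\tau)\quad(\dim\tau\ge1).$$

*Step 1: a consistent map on the whole grid.* Put $\Phi(\lambda)=\varphi_\lambda$ on vertices, and proceed by induction on the dimension of $\tau$. The chain $\Phi(\partial\tau)$ is a cycle. Let $\Phi(\tau)$ be its filling from Lemma 4.1 (i), taken at $\lambda(\tau)$.

If $\dim\tau>n$, this filling is zero. Otherwise $\tau$ has at most $2n$ facets, and their least corners are within $\ell_1$-distance $1/n$ of $\lambda(\tau)$. By Lemma 4.1 (i) and (ii),

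$$|\Phi(\tau)|_{\lambda(\tau)}\le(14n^3\rho)^{\dim\tau}M .$$

*Step 2: elimination of the multipliers.* For $0\le i\le k$ and $\lambda=(\lambda_{i+1},\dots,\lambda_k)$, put

$$V_{i,\lambda}(T)=\hat w(T)\exp\Big(-R\sum_{l\le i}(c_l(T)-1)_++\sum_{l>i}\lambda_l(1-c_l(T))\Big).$$

All these functions satisfy the hypothesis of Lemma 4.1 (iv). We construct consistent maps $\Phi_i$ on the grid of the last $k-i$ coordinates such that

$$[\Phi_i(\tau)]_{V_{i,\lambda(\tau)}}\le M_i\quad\text{for all }\tau .$$

By Step 1 and Lemma 4.1 (iii), we can take $\Phi_0=\Phi$ and $M_0=(n\rho)^{O(k)}M$.

Suppose that $\Phi_{i-1}$ is given. Let $I$ be the sum of the $nR$ edges that make up $[0,R]$. For a cell $\tau$ in the last $k-i$ coordinates, put

$$\Phi^0(\tau)=\Phi_{i-1}(\{0\}\times\tau),\quad\Phi^R(\tau)=\Phi_{i-1}(\{R\}\times\tau),\quad\Gamma(\tau)=\Phi_{i-1}(I\times\tau).$$

Since $\partial(I\times\tau)=\{R\}\times\tau-\{0\}\times\tau-I\times\partial\tau$, we have

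$$\partial\Gamma+\Gamma\partial=\Phi^R-\Phi^0. \tag{7}$$

Let $Q$ restrict a chain of the cube to the cells whose top $T$ satisfies $c_i(T)>1$. Define

$$\Phi_i=\Phi^0+\partial Q\Gamma+Q\Gamma\partial .$$

This map is consistent, because $\Phi^0$ is consistent and $\partial\partial=0$. Since costs are nonnegative, the cells with $c_i(T)\le1$ are closed under taking facets. Hence $Q\partial Q=Q\partial$, and (7) gives

$$Q\Phi_i=Q\Phi^R,\qquad(1-Q)\Phi_i=(1-Q)(\Phi^0+\partial Q\Gamma). \tag{8}$$

Write $\lambda=\lambda(\tau)$. On the cells kept by $Q$ we have $V_{i,\lambda}=V_{i-1,(R,\lambda)}$, and on the other cells we have $V_{i,\lambda}=V_{i-1,(0,\lambda)}$. The terms $\Phi^R$ and $\Phi^0$ in (8) therefore contribute at most $M_{i-1}$ each.

On the cells kept by $Q$ we also have $V_{i-1,(0,\lambda)}\ge V_{i-1,(s,\lambda)}$ for all $s\ge0$. Summing over the edges of $I$ gives

$$[Q\Gamma(\tau)]_{V_{i-1,(0,\lambda)}}\le nR\,M_{i-1}.$$

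By Lemma 4.1 (iv), we may thus take $M_i=(2+2n^2\rho R)M_{i-1}=(n\rho)^{O(1)}M_{i-1}$.

The last grid consists of one vertex. Its image under $\Phi_k$ is the required chain. □

**4.3 Rounding to feasible sets.** Call $T\subseteq N$ *near* if $c_i(T)\le1+1/n$ for all $i$, and *far* otherwise. If a near set violates budget $i$, its most expensive item for $c_i$ costs more than $1/n$, and deleting that item restores the budget. Thus at most $k$ deletions make a near set feasible.

For near $T$, let $r(T)$ maximize $w$ among the sets $X\in\Omega$ with $X\subseteq T$ and $|T\setminus X|\le2k+1$. For far $T$, let $r(T)=\emptyset$. By (3) and the choice of $R$,

$$V(T)\le\hat w(T)\le\rho^kw(r(T))\quad(T\text{ near}),\qquad V(T)\le(2\rho)^{-n}\hat w(T)\quad(T\text{ far}). \tag{9}$$

Each feasible set is the image under $r$ of at most $(n+1)^{2k+1}$ near sets.

**Lemma 4.3** *Let $h:\Omega\to\mathbb R$ and $\hat h=h\circ r$. Then*

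(i) $\sum_{T\subseteq N}V(T)\le(n\rho)^{O(k)}Z$;

(ii) $\sum_{T\in\Omega}w(T)(h(T)-\hat h(T))^2\le(n\rho)^{O(k)}\mathcal E(h)$;

(iii) $\sum_{T\subseteq N}\sum_{a\in T}V(T)(\hat h(T)-\hat h(T-a))^2\le(n\rho)^{O(k)}\mathcal E(h)$.

*Proof.* For (i), the near sets contribute at most $\rho^k(n+1)^{2k+1}Z$ by (9). Since $\hat w\le\rho^n$, the far sets contribute at most $1\le Z$.

For the other parts, let $X,X'\in\Omega$ and $\ell=|X\triangle X'|$. Join $X$ to $X'$ by deleting items down to $X\cap X'$ and then adding items. This path lies in $\Omega$, and all weights on it are at least $\rho^{-\ell}\min\{w(X),w(X')\}$. Therefore

$$\min\{w(X),w(X')\}\,(h(X)-h(X'))^2\le\ell\rho^\ell\,\mathcal E_{X,X'}, \tag{10}$$

where $\mathcal E_{X,X'}$ is the sum of the terms of $\mathcal E(h)$ on the path.

For (ii), apply (10) to $T$ and $r(T)$. Here $w(r(T))\ge w(T)$ and $\ell\le2k+1$. Each edge is used for at most $(n+1)^{2k+1}$ sets $T$.

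For (iii), first let $T$ be near, and apply (10) to $r(T)$ and $r(T-a)$. By (9), both have weight at least $\rho^{-k-1}V(T)$. The path has length at most $4k+3$, and each set on it arises from $T$ by at most $4k+3$ deletions. Hence each edge is used for at most $n(n+1)^{4k+3}$ pairs $(T,a)$.

Now let $T$ be far. The term vanishes unless $T-a$ is near. In that case put $X=r(T-a)$, so that $V(T)\le(2\rho)^{-n}\rho^{k+1}w(X)$. All subsets of $X$ have weight at least $\rho^{-n}w(X)$. A path from $X$ down to $\emptyset$ therefore gives

$$w(X)(h(X)-h(\emptyset))^2\le n\rho^n\mathcal E(h).$$

There are at most $n2^n$ pairs $(T,a)$, so the far sets contribute at most $n^2\rho^{k+1}\mathcal E(h)$. □

**4.4 Proofs of the main theorems.**

*Proof of Theorem 1.2.* The first inequality holds because $\psi_\lambda\ge1$ on $\Omega$. For the second, take the $0$-chains $\varphi_\lambda=w\psi_\lambda/Z(\lambda)$. They have boundary $1$. Since $\varphi_\lambda/W_\lambda$ is constant, $|\varphi_\lambda|_\lambda^2=1/Z(\lambda)$. Let $\varphi$ be given by Proposition 4.2. By Lemma 4.3 (i),

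$$1=\Big(\sum_T\varphi(T)\Big)^2\le[\varphi]_V^2\sum_TV(T)\le\frac{(n\rho)^{O(k)}Z}{\inf_\lambda Z(\lambda)} .\qquad\square$$

*Proof of Theorem 1.1.* Add a constant to $h$ so that $\sum_{T\in\Omega}w(T)\hat h(T)=0$, and put $S=\sum_{X\in\Omega}w(X)h(X)^2$. Let $z$ be the $0$-cycle that equals $w\hat h$ on $\Omega$ and vanishes elsewhere.

Fix $\lambda\in\Lambda$ and let $g=z/(w\psi_\lambda)$. By (3),

$$A_\lambda(g)\le2n\rho\sum_Y\sum_{a\notin Y}w(Y)\,\psi_\lambda(Y+a)\big(g(Y)^2+g(Y+a)^2\big).$$

If $T\in\{Y,Y+a\}$ is feasible, then $w(Y)\le\hat w(T)$ and $\psi_\lambda(Y+a)\le\psi_\lambda(T)\le\psi_\lambda(T)^2$. Together with (9), this yields

$$A_\lambda(g)\le2n^2\rho\sum_{T\in\Omega}\hat w(T)\hat h(T)^2\le(n\rho)^{O(k)}S .$$

Lemma 3.1 now provides a $1$-chain $\varphi_\lambda$ with $\partial\varphi_\lambda=z$ and $|\varphi_\lambda|_\lambda^2\le(n\rho)^{O(k)}S$. By Proposition 4.2, there is a single chain $\varphi$ with $\partial\varphi=z$ and $[\varphi]_V^2\le(n\rho)^{O(k)}S$. Lemma 4.3 (iii) gives

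$$\sum_{T\in\Omega}w(T)\hat h(T)^2=\langle z,\hat h\rangle=\langle\varphi,d\hat h\rangle\le(n\rho)^{O(k)}\sqrt{S\,\mathcal E(h)} .$$

Combining this with Lemma 4.3 (ii), we get $S\le P\sqrt{S\,\mathcal E(h)}+P\,\mathcal E(h)$ for some $P=(n\rho)^{O(k)}$. Hence $S\le(P^2+2P)\mathcal E(h)$, which proves (2).

We return to general domains. The Glauber dynamics is reversible, and its stationary flow across the edge $\{X-v,X\}$ is

$$\frac{w(X)\,w(X-v)}{nZ\,(w(X)+w(X-v))}\ge\frac{w(X)}{nZ(1+\rho)} .$$

By (2), its spectral gap is at least $(n\rho)^{-O(k)}$. Its transition operator is an average of orthogonal projections, so it has no negative eigenvalues. Moreover, $\pi(\emptyset)\ge(2\rho)^{-n}$. Part (i) follows from the standard spectral bound on mixing [14, Ch. 12].

For (ii), we use the usual reduction of counting to sampling [12]. Number the items $1,\dots,n$, and let $Z_v$ be the total weight of the feasible subsets of $\{1,\dots,v\}$. Then $Z_0=1$. The ratio $Z_{v-1}/Z_v$ is the probability that a sample from the restricted instance avoids $v$, and it is at least $1/(1+\rho)$. By (i), each ratio can be estimated with relative error $\delta/(4n)$ and failure probability $1/(4n)$ within the stated time. □

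*Proof of Corollary 1.3.* Let $m=\min\{f(X),f(X')\}$ and $s=m-(Ck+1)\gamma$. Let $h$ be the indicator of the sets reachable from $X$ through feasible sets of value at least $s$, and suppose that $h(X')=0$.

Every edge on which $h$ changes has an endpoint of value less than $s$. Since $\Omega$ is finite, there is $\eta>0$ such that the top of every such edge has value at most $s+\gamma-\eta$. Inequality (2) for $\beta f$ gives

$$\tfrac12e^{\beta m}\le n^{Ck+1}2^n\,e^{\beta(m-\eta)},$$

which fails for large $\beta$. □

**4.5 Dependence on the parameters.** Divide $n=2kp$ items into $2k$ groups $L_1,\dots,L_k,L'_1,\dots,L'_k$ of size $p$. Let $\mathcal F_1$ allow at most one item per group, let $f_1(X)=\gamma|X|$, and let $f_2=0$ on $2^N$. With $L'=\bigcup_iL'_i$, impose the budgets

$$|X\cap L_i|+|X\cap L'|/k\le1\qquad(i=1,\dots,k).$$

A feasible set lies either inside $L'$ or outside $L'$. Let $h$ be $1$ and $-1$ on the two kinds of nonempty sets, and let $h(\emptyset)=0$. The left-hand side of (2) is $2((1+p\rho)^k-1)$, while $\mathcal E(h)=n\rho$. So the factor in (2) must be at least $k^{-1}(n\rho/2k)^{k-1}$.

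Next take free matroids, two budgets, and $f(X)=2n|X|$. An estimate of $Z$ within a factor $2$ determines the maximum cardinality of a feasible set. Computing this cardinality is NP-hard, by a reduction from the partition problem with parts of equal cardinality. Thus a running time polynomial in the input size and $\log\rho$ in Theorem 1.1 (ii) would imply RP = NP.

## 5. PTAS for counting solutions of high utility.

We first treat instances in which every item has small utility. Partial enumeration removes this assumption in Section 5.3.

**Proposition 5.1** *Fix positive integers $k$ and $K$. Suppose that we are given $\Delta>0$ and $t$ with*

$$(Ck+1)\gamma\le\Delta,\qquad\mathrm{OPT}\le K\Delta,\qquad t\ge-K\Delta .$$

*Then a number $\hat\nu$ with $(1-\delta)\nu(t)\le\hat\nu\le(1+\delta)\nu(t-7\Delta)$ can be computed with probability at least $3/4$, in time polynomial in the input size and $1/\delta$.*

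Let $Z_\beta$, $Z_\beta(\lambda)$, and $\pi_\beta$ denote $Z$, $Z(\lambda)$, and $\pi$ for the utility $\beta f$. We use $\beta\in[\beta_0,\beta_1]$, where

$$\beta_0\Delta=\lceil(Ck+1)\ln n\rceil+k+2,\qquad\beta_1\Delta=\beta_0\Delta+n+1 .$$

In this range,

$$e^{\beta\Delta}\ge e^{k+2}n^{Ck+1}. \tag{11}$$

Below we make polynomially many randomized estimates. By taking medians of repetitions, we can make all of them correct simultaneously with probability at least $3/4$.

**5.1 Estimating $Z_\beta$ for large $\beta$.** Theorem 1.1 (ii) is too slow when $e^{\beta\gamma}$ is large. We will contract a set after which all marginal utilities are logarithmic. In the next two lemmas, $g=g_1+g_2$, where $g_j$ is M$^\natural$-concave on $\mathcal F_j$.

**Lemma 5.2** *Let $\theta\ge3\ln(n+1)$, and let $G$ maximize $g(X)-\theta|X|$ over $\mathcal F$. Then*

$$\sum_{X\in\mathcal F}e^{g(X)}\le e^{2\theta|G|}\sum_{X\in\mathcal F,\ X\supseteq G}e^{g(X)} .$$

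*Proof.* By Theorem 2.1, after moving a linear function between $g_1$ and $g_2$, the set $G$ maximizes both $g_1-\theta|\cdot|$ and $g_2$. In particular, deleting or exchanging an item of $G$ does not increase $g_j$.

Let $X\in\mathcal F$ and $u\in G\setminus X$. By (EXC) for $G$, $X$, and $u$, we can add $u$ to $X$ and delete at most one item outside $G$ without decreasing $g_j$. Repeating this gives $X_j\in\mathcal F_j$ with

$$G\subseteq X_j\subseteq X\cup G,\qquad|X\setminus X_j|\le|G|,\qquad g_j(X_j)\ge g_j(X).$$

Put $X'=X_1\cap X_2$, so that $|X_1\setminus X'|\le|G|$. By submodularity, marginal values over supersets of $G$ are at most $\theta$ for $g_1$ and at most $0$ for $g_2$. Hence $g(X')\ge g(X)-\theta|G|$.

Since $|X\triangle X'|\le3|G|$, each $X'$ arises from at most $(n+1)^{3|G|}\le e^{\theta|G|}$ sets $X$. □

**Lemma 5.3** *For $X\in\mathcal F$ and $\eta\ge0$, put*

$$\sigma(X)=\max_{X'\in\mathcal F}\{g(X')-\eta|X\triangle X'|\}-g(X).$$

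*Then every $G\in\mathcal F$ satisfies $g(G)-3\eta|G|\le\max_{Y\subseteq X}g(Y)+2\sigma(X)$.*

*Proof.* Put $\eta_1=\eta$ and $\eta_2=0$. The function $|X\triangle X'|$ is affine in $X'$. By Theorem 2.1, after moving a linear function, we can write $\sigma(X)=\sigma_1+\sigma_2$ with

$$g_j(X')-g_j(X)\le\sigma_j+\eta_j|X\triangle X'|\qquad(X'\in\mathcal F_j). \tag{12}$$

Apply Theorem 2.2 to $g_j$, the sets $G$ and $X$, and $I=G\setminus X$. We obtain $Y_j\subseteq X$ and $X_j\in\mathcal F_j$, with $|Y_j|\le|G|$ and $|X\triangle X_j|\le2|G|$, such that

$$g_j(G)\le g_j(Y_j)+g_j(X_j)-g_j(X)\le g_j(Y_j)+\sigma_j+2\eta_j|G| .$$

Let $Y=Y_1\cup Y_2$, so that $|Y\setminus Y_j|\le|G|$. Submodularity and (12) give

$$g_j(Y_j)-g_j(Y)\le g_j\big(X\setminus(Y\setminus Y_j)\big)-g_j(X)\le\sigma_j+\eta_j|G| .$$

Adding both inequalities for $j=1,2$ proves the lemma. □

**Lemma 5.4** *Under the assumptions of Proposition 5.1, for rational $\beta\in[\beta_0,\beta_1]$ we can compute in randomized polynomial time a number $U_\beta$ with $Z_\beta\le U_\beta\le e^{4\beta\Delta}Z_\beta$.*

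*Proof.* Put $J=4(K+6)$ and $\theta_j=2^j\lceil3\ln(n+1)\rceil$ for $0\le j\le J$. For every integer vector $\lambda\in[0,\,n(1+\beta\Delta)+1]^k$, let $g=\beta f-\sum_i\lambda_ic_i$. For $1\le j\le J$, compute a maximizer $G_j$ of $g-\theta_j|\cdot|$ over $\mathcal F$.

After $G_j$ is contracted, every feasible singleton has value at most $\theta_j=O(\log n)$. By Theorem 1.1 (ii) without budgets, we can therefore compute in polynomial time an overestimate, by a factor at most $2$, of

$$e^{\sum_i\lambda_i}\,e^{2\theta_j|G_j|}\sum_{X\in\mathcal F,\ X\supseteq G_j}e^{g(X)} .$$

Let $U_\beta$ be the least of these estimates. By Lemma 5.2, each of them is at least $Z_\beta(\lambda)\ge Z_\beta$.

It remains to find one small estimate. We have $Z_\beta(\lambda)\ge e^{\sum_i\lambda_i}$ and $Z_\beta(0)\le e^{n(1+\beta\Delta)}$. Hence $Z_\beta(\cdot)$ has a minimizer with coordinate sum at most $n(1+\beta\Delta)$. Rounding it up to integers increases the value by a factor at most $e^k$. By Theorem 1.2 and (11), one of the enumerated vectors thus satisfies

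$$Z_\beta(\lambda)\le e^{2\beta\Delta}Z_\beta. \tag{13}$$

Fix this $\lambda$, and take $\eta=\ln n$ in Lemma 5.3. Since $\sum_{X\subseteq N}n^{-|X\triangle X'|}\le e$ for each $X'$, we have

$$\sum_{X\in\Omega}e^{g(X)+\sigma(X)}\le e\sum_{X'\in\mathcal F}e^{g(X')} .$$

Multiply this by $e^{\sum_i\lambda_i}$. Since $\psi_\lambda\ge1$ on $\Omega$, inequality (13) shows that some $X\in\Omega$ has $\sigma(X)\le1+2\beta\Delta$. All subsets $Y$ of this $X$ are feasible, so $g(Y)\le\beta\,\mathrm{OPT}$.

Let $L_j=\max_{X\in\mathcal F}\{g(X)-\theta_j|X|\}\ge0$. Lemma 5.3 gives $L_0\le(K+6)\beta\Delta$. Moreover, $L_{j-1}-L_j\ge\theta_j|G_j|/2$. Hence some $j$ satisfies $2\theta_j|G_j|\le4L_0/J\le\beta\Delta$. The corresponding estimate is at most $2e^{\beta\Delta}Z_\beta(\lambda)\le e^{4\beta\Delta}Z_\beta$. □

**5.2 From weighted sums to counts.** The factor in (2) is polynomial in $\rho$, and so it can be absorbed by a small shift of the threshold.

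**Lemma 5.5** *Under the assumptions of Proposition 5.1, if $\beta\ge\beta_0$ and $\pi_\beta(f\ge s)=1/2$, then $Z_\beta\le e^{\beta(s+2\Delta)}\nu(s)$.*

*Proof.* Apply (2), for the utility $\beta f$, to the indicator of $\{f\ge s\}$. The left-hand side is $Z_\beta/4$. The indicator changes on at most $n\nu(s)$ edges, and the top of each such edge has value at most $s+\gamma$. Hence

$$Z_\beta\le4n^{Ck+1}e^{\beta(s+(Ck+1)\gamma)}\nu(s),$$

and (11) completes the proof. □

*Proof of Proposition 5.1.* If $t>K\Delta$, output $0$. Otherwise put $s=t-7\Delta$ and $\alpha=\pi_{\beta_0}(f\ge s)$. Since $e^{\beta_0\gamma}$ is polynomial in $n$, Theorem 1.1 lets us sample from $\pi_{\beta_0}$ and estimate $Z_{\beta_0}$ in polynomial time. Estimating $\alpha$ within $1/8$ identifies one of the following two cases that holds.

[Case 1: $\alpha\ge1/4$] We use the identity

$$\nu(s)=Z_{\beta_0}\,e^{-\beta_0s}\ \mathbb E_{\pi_{\beta_0}}\big[e^{-\beta_0(f-s)}\mathbf 1_{f\ge s}\big].$$

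The random variable takes values in $[0,1]$. Its mean is at least $\frac14e^{-(2K+7)\beta_0\Delta}$, which is inverse polynomial in $n$. We can therefore estimate $\nu(s)$ within a factor $1\pm\delta$, and we output this estimate.

[Case 2: $\alpha\le1/2$] Let $U$ be the minimum of $e^{-\beta t}U_\beta$ over the grid of spacing $1/(K\Delta)$ in $[\beta_0,\beta_1]$. Since $\nu(t)\le e^{-\beta t}Z_\beta$, we have $\nu(t)\le U$.

On $\Omega$ we have $f-t\le2K\Delta$. Rounding $\beta$ up to the grid thus increases $e^{-\beta t}Z_\beta$ by a factor at most $e^2$. By Lemma 5.4 and (11),

$$U\le e^{-\beta(s+2\Delta)}Z_\beta\qquad(\beta_0\le\beta\le\beta_1).$$

If $\pi_\beta(f\ge s)=1/2$ for some $\beta$ in this interval, Lemma 5.5 gives $U\le\nu(s)$. Otherwise, continuity gives $\pi_{\beta_1}(f\ge s)<1/2$. Then $Z_{\beta_1}\le2^{n+1}e^{\beta_1s}$, and so $U<1$. In either event $\nu(t)\le\lfloor U\rfloor\le\nu(s)$, and we output $\lfloor U\rfloor$. □

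**5.3 Partial enumeration.** We adapt the enumeration used for optimization (see [19, Appendix B]) so that every solution is counted once.

*Proof of Theorem 1.4.* We first find the scale of OPT. Submodularity gives $\gamma\le\mathrm{OPT}\le n\gamma$, and in particular $\gamma>0$. Put $\bar c=\sum_ic_i$. Let $\mu$ be the first of the numbers $\gamma,2\gamma,4\gamma,\dots$ such that

$$\max_{X\in\mathcal F}\{f(X)-\mu\bar c(X)\}\le\mu. \tag{14}$$

This condition can be tested in polynomial time, and it implies $\mathrm{OPT}\le(k+1)\mu$.

Conversely, partition any $X\in\mathcal F$ into singletons, and merge two parts whenever their union is feasible. At the end, at most one part has $\bar c$-cost at most $1/2$. There are thus at most $2\bar c(X)+1$ parts, and submodularity gives $f(X)\le(2\bar c(X)+1)\mathrm{OPT}$. So (14) holds whenever $\mu\ge2\,\mathrm{OPT}$, and our choice satisfies $\mu\le4\,\mathrm{OPT}$.

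Put

$$\Delta=\varepsilon\mu/28,\qquad K=\lceil28(k+1)/\varepsilon\rceil,\qquad q=\lceil(Ck+1)K\rceil .$$

Then $7\Delta\le\varepsilon\,\mathrm{OPT}$ and $\mathrm{OPT}\le K\Delta$. Sets with fewer than $q$ items are counted by enumeration.

To every other $X\in\Omega$ assign its *greedy sequence* $(v_1,\dots,v_q)$. Here $v_i$ maximizes $f(\{v_1,\dots,v_{i-1},v\})$ over the remaining items $v$ of $X$, with ties broken by a fixed order of $N$. There are at most $n^q$ sequences, and they partition the remaining feasible sets into classes.

Consider a sequence that is the greedy sequence of its own item set $P\in\Omega$; the other sequences have empty classes. Let $N'$ consist of the items $v\notin P$ for which $P+v$ is feasible and has the same greedy sequence. The class consists exactly of the feasible sets $P\cup X'$ with $X'\subseteq N'$. It is thus an instance of (1), with utility $f'(X')=f(P\cup X')-f(P)$, budgets $1-c_i(P)$, and threshold $t-f(P)$.

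For $v\in N'$, submodularity and the greedy rule show that $f'(\{v\})$ is at most each of the $q$ increments of the sequence. Hence

$$f'(\{v\})\le f(P)/q\le\Delta/(Ck+1).$$

If $f(P)<0$, all sets in the class have negative value. The class then contributes nothing to $\nu(t)$, and we assign it the estimate $0$. If $f(P)\ge0$, the new optimal value is at most $K\Delta$ and the new threshold is at least $-K\Delta$, so Proposition 5.1 applies.

The sum of all estimates lies between $(1-\delta)\nu(t)$ and $(1+\delta)\nu(t-7\Delta)$. Since $7\Delta\le\varepsilon\,\mathrm{OPT}$, the theorem follows. □
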